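\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm,enumerate}

\newcommand{\bs}{\boldsymbol}
\newcommand{\efq}{\mathbb{F}_q}
\newcommand{\bk}{\bs{k}}
\newcommand{\bK}{\bs{K}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bZ}{\bs{Z}}
\newcommand{\gk}{g_{\bk}}
\newcommand{\gK}{g_{\bK}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\avH}{\overline{H}}
\newcommand{\avcp}{\overline{\operatorname{cp}}}
\DeclareMathOperator{\cp}{cp}
\DeclareMathOperator{\col}{col}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title[Diagonal maps with $r$-wise independent entries]{The average
entropy of a function plus a diagonal map with $r$-wise independent
entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
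Let $\bA$ be uniform on $\efq^n$, and let $(k_1,\ldots,k_n)$ be drawn
from a distribution under which every $r$ coordinates are jointly
uniform, $1\leq r\leq n$. We determine, up to $O(n)$ bits uniformly in
$q$, how small the average entropy of
$f(\bA)+(k_1A_1,\ldots,k_nA_n)$ can be, over all such distributions
and all $f\colon\efq^n\to\efq^n$. With $h=\lfloor(n+r)/2\rfloor$, the
answer is $h\log_2q$ for the Shannon entropy and
$\min\{2r,h\}\log_2q$ for the R\'enyi entropy of order two. The case
$r=n$ is due to Shany and Zamir, whose method gives only $r\log_2q$
in general.
\end{abstract}

\maketitle

\section{Introduction}

Let $q$ be a prime power and let $\bA$ be uniform on $\efq^n$. For
$f\colon\efq^n\to\efq^n$ and $\bk\in\efq^n$, put
$$
\gk(\bx):=f(\bx)+(k_1x_1,\ldots,k_nx_n).
$$
Shany and Zamir \cite{SZ} proved that if the $k_i$ are uniform and
independent, then on average $\gk(\bA)$ misses full entropy by less
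than $n$ bits, whatever $f$ is. Uniformity of each $k_i$ would not
suffice: for $f(x_1,x_2)=(x_2,x_1)$ and $\bk=(t,1/t)$, the two
coordinates of $\gk(\bA)$ are proportional, and half of the entropy is
gone. What happens between these extremes? How much entropy is
guaranteed if the $k_i$ are independent only $r$ at a time?

For a random variable $B$, write $H(B)$ for its {\it Shannon entropy},
$\cp(B):=\sum_b\Pr(B=b)^2$ for its {\it collision probability}, and
$H_2(B):=-\log\cp(B)$ for its {\it R\'enyi
entropy}.\footnote{Logarithms are binary, $\log^+y:=\max\{0,\log y\}$,
and $[j]:=\{1,\ldots,j\}$. Constants in $O(\cdot)$ are absolute unless
a subscript says otherwise.} A random vector $\bK\in\efq^n$ is {\it
$r$-wise independent} if any $r$ or fewer of its coordinates are
jointly uniform. Given $f$ and $\bK$, let
$$
\avH:=\sum_{\bk}\Pr(\bK=\bk)\,H(\gk(\bA)),
$$
and define $\avH_2$ and $\avcp$ in the same way. Jensen's inequality
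gives $\avH\geq\avH_2\geq-\log\avcp$. Our question is to find the worst
case of each of these three quantities, over all $f$ and all $r$-wise
independent $\bK$.

For $r=n$, the estimate $\avcp\leq(2-1/q)^nq^{-n}$ of \cite{SZ} shows
that all three are $n\log q-O(n)$. For general $r$, the same argument
gives $\avcp\leq2^nq^{-r}$ (Lemma \ref{lem:pairs}), and we will see that
the exponent $r$ cannot be improved. The two entropies, however, are
in general much larger than this suggests, and they differ from each
other.

The problem of \cite{SZ} comes from a channel whose interference is the
product of two states, one known to the encoder and the other to the
decoder \cite{Zamir}. Our question allows the decoder's state to have
memory. Among dependent diagonals, the scalar one,
$K_1=\cdots=K_n$, has been studied in work on mergers and Kakeya sets
\cite{DKSS}. For it, the maximal estimate of Ellenberg, Oberlin and Tao
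\cite{EOT} implies $\avH\geq n\log q-O_n(1)$.\footnote{Apply the dual
form of that estimate to the $q^n$ lines
$t\mapsto(t,f(\bx)+t\bx)$. By conditioning on a coset, the same bound
holds when $\bK$ is uniform on any linear code containing
$(1,\ldots,1)$. These facts are not used in our proofs.} This rests on
the algebraic form of $\bK$, which we do not assume. The closest
analogue of our results that we know concerns Kakeya sets of curves in
$\mathbb{R}^{n+1}$, whose least Minkowski dimension is
$\lceil n/2\rceil+1$; see Bourgain \cite{Bou}, Wisewell \cite{Wis}, and
Bourgain and Guth \cite{BG}. This parallels the case $r=1$ of Theorem
\ref{thm:shannon}, including the rounding, and the example above is a
version of Bourgain's. Limited independence also appears in bounds on
the entropy of $\bK$ itself \cite{GP}, and in hashing \cite{PB}, where it
is imposed on the hash values and not on the symbols of the seed.

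Throughout, $1\leq r\leq n$ and
$$
h:=\left\lfloor\frac{n+r}{2}\right\rfloor.
$$
Our answer consists of two lower bounds and matching examples.

\begin{theorem}\label{thm:shannon}
For every $f\colon\efq^n\to\efq^n$ and every $r$-wise independent $\bK$,
$$
\avH\geq h\log q-2n.
$$
\end{theorem}

\begin{theorem}\label{thm:renyi}
For every $f\colon\efq^n\to\efq^n$ and every $r$-wise independent $\bK$,
$$
\avH_2\geq\min\{2r,h\}\log q-O(n).
$$
\end{theorem}

Thus giving up two degrees of independence costs one symbol of Shannon
entropy. The R\'enyi bound follows the same rule down to
$r\approx n/3$, and then falls four times as fast. As in \cite{SZ}, the
error terms do not depend on $q$. We have not optimized them, and for
very small fields they swallow the main terms.

Theorem \ref{thm:renyi} comes from a more precise statement: the
collisions that make $\avcp$ large are confined to a rare event.

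\begin{theorem}\label{thm:cp}
There is an absolute constant $C$ with the following property. For
every $f$ and $r$ there are sets $B_{\bk}\subseteq\efq^n$,
$\bk\in\efq^n$, such that every $r$-wise independent $\bK$ satisfies
\begin{equation}\label{eq:bad}
\Pr(\bx\in B_{\bK})\leq4^nq^{-r}\quad\text{for all }\bx\in\efq^n,
\end{equation}
and
\begin{equation}\label{eq:good}
\Pr\big(\gK(\bA)=\gK(\bA')\text{ and }\bA,\bA'\notin B_{\bK}\big)
\leq C^nq^{-h}.
\end{equation}
Here $\bA'$ is uniform on $\efq^n$, and $\bA,\bA',\bK$ are independent.
\end{theorem}

To deduce Theorem \ref{thm:renyi}, note that $\cp(\gk(\bA))^{1/2}$ is the
Euclidean norm of the distribution of $\gk(\bA)$. Split this
distribution according to whether $\bA\in B_{\bk}$, and bound the norm
of the exceptional part by its mass. By (\ref{eq:bad}), (\ref{eq:good})
and Cauchy--Schwarz, the average norm is at most
$4^nq^{-r}+C^{n/2}q^{-h/2}$. Convexity of $-\log$ now gives
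$$
\avH_2\geq-2\log\big(4^nq^{-r}+C^{n/2}q^{-h/2}\big)
\geq\min\{2r,h\}\log q-O(n).
$$

A single distribution shows that all three main terms are optimal.

\begin{proposition}\label{prop:tight}
For all $q$, $n$ and $r$, there is an $r$-wise independent $\bK$ for
which
\begin{enumerate}[\rm(a)]
\item some linear $f$ has $\avH_2\leq\avH\leq h\log q+O(n)$;
\item some $f$ has $\avH_2\leq2r\log q+O(n)$;
\item $f=0$ has $-\log\avcp\leq r\log q+O(n)$.
\end{enumerate}
\end{proposition}

The worst cases of $\avH$, $\avH_2$ and $-\log\avcp$ are therefore
$h$, $\min\{2r,h\}$ and $r$ times $\log q$, up to $O(n)$. These
coefficients are all different when $n\geq3r+2$. For $q\geq n$, the
vector $\bK$ of the proposition is a random Reed--Solomon codeword with
some coordinates inverted. Without the inversions it would give
$\avH\geq n\log q-O_n(1)$ for every $f$.

\section{Proof of Theorem \ref{thm:shannon}}\label{sec:shannon}

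We first set up notation that will also serve in the next section. Put
$$
d:=n-h,\qquad\text{so that}\qquad n-r\leq2d\leq n-r+1.
$$
A {\it line} is a set $\{(a,b)\in\efq^2:b+ka=z\}$, and $k$ is its {\it
parameter}. There are $q^2$ lines, each has $q$ points, and through each
point passes one line of each parameter. A {\it flag} is a pair
$(P,\ell)$ of a point and a line containing it. Let
$\pi_i(\bx):=(x_i,f_i(\bx))$. The {\it $i$th flag} of $(\bx,\bk)$
consists of $\pi_i(\bx)$ and the line of parameter $k_i$ through it.
Given $k_i$, knowing this line is the same as knowing the $i$th
coordinate of $\gk(\bx)$.

For a nonempty $S\subseteq\efq^n$ and $W\subseteq[n]$, the {\it
$W$-cells} of $S$ are the nonempty level sets of
$\bx\mapsto(\pi_i(\bx))_{i\in W}$ on $S$. For $\bx\in S$, let $S_j$ be
the $[j]$-cell of $\bx$, so that $S_0=S$ and $S_n=\{\bx\}$. Let $\mu_i$
be the distribution of $\pi_i$ on a uniform element of $S_{i-1}$, and put
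$$
p_i:=\mu_i(\pi_i(\bx))=\frac{|S_i|}{|S_{i-1}|},\qquad
u_i:=\frac{1}{qp_i}.
$$
All these objects depend on $\bx$, but not on $\bk$. For every
$R\subseteq[j]$, telescoping gives
\begin{equation}\label{eq:tele}
\prod_{i\in R}u_i\leq q^{-|R|}\frac{|S|}{|S_j|}.
\end{equation}

The following is the counting argument of \cite{SZ}, applied to a
subset.

\begin{lemma}\label{lem:pairs}
Suppose that the elements of $S\subseteq\efq^n$ agree outside a set $F$
of coordinates, and that $(K_i)_{i\in F}$ is $\rho$-wise independent.
Then for every $\bx\in S$,
$$
\ex\,\big|\{\bx'\in S:\gK(\bx')=\gK(\bx)\}\big|
\leq2^{|F|}\max\{1,|S|/q^\rho\}.
$$
\end{lemma}

\begin{proof}
If $\bx'$ differs from $\bx$ in $j$ coordinates, a collision prescribes
$\bK$ in those coordinates, so it has probability at most
$q^{-\min\{j,\rho\}}$. There are at most $\binom{|F|}{j}q^j$ such
$\bx'$. Hence those with $j<\rho$ contribute at most
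$\sum_{j<\rho}\binom{|F|}{j}\leq2^{|F|}$. The others contribute at most
$|S|/q^\rho$, and if there are any, the binomial sum is at most
$2^{|F|}-1$.
\end{proof}

Now take $S=\efq^n$, let $\bK$ be independent of $\bA$, and put
$\bZ:=\gK(\bA)$. Since $\avH=n\log q-H(\bA\mid\bZ,\bK)$, we must show
that $H(\bA\mid\bZ,\bK)\leq d\log q+2n$. We will reveal the points
$\pi_i(\bA)$ one at a time, and at a suitable moment switch to Lemma
\ref{lem:pairs}.

Call an index $i$ {\it costly} for $\bx$ if $u_i>1$. Let $t=t(\bx)\geq0$
be the least integer such that $[t]$ contains $d$ costly indices, or
$t=n$ if there is no such integer. Whether $t\geq i$ is decided by
$\pi_1(\bx),\ldots,\pi_{i-1}(\bx)$. Let $V_i:=\pi_i(\bA)$ if
$i\leq t(\bA)$, and let $V_i$ be a dummy symbol otherwise. By the chain
rule,
\begin{equation}\label{eq:chain}
\begin{split}
H(\bA\mid\bZ,\bK)\leq{}&\sum_{i=1}^nH(V_i\mid V_1,\ldots,V_{i-1},Z_i,K_i)\\
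&+H(\bA\mid V_1,\ldots,V_n,\bZ,\bK).
\end{split}
\end{equation}

Evaluate all quantities at $\bx=\bA$. The $i$th summand equals
$\ex[1_{i\leq t}\log(\mu_i(\ell_i)/p_i)]$, where $\ell_i$ is the line
of the $i$th flag. For fixed $\bx$, the mean of $\mu_i(\ell_i)$ over
$K_i$ is at most $p_i+1/q$. By Jensen's inequality, the summand is at
most
$$
\ex[1_{i\leq t}\log(1+u_i)]\leq\ex[1_{i\leq t}(1+\log^+u_i)].
$$
The last term of (\ref{eq:chain}) is the expected logarithm of the number
of elements of $S_t$ that collide with $\bA$. By Jensen's inequality and
Lemma \ref{lem:pairs}, it is at most $\ex[n-t+\log^+(|S_t|/q^r)]$. Hence
$$
H(\bA\mid\bZ,\bK)\leq n+\ex\Lambda,\qquad
\Lambda:=\sum_{i\leq t}\log^+u_i+\log^+\frac{|S_t|}{q^r}.
$$

If $|S_t|>q^r$, then $t<n$, so $[t]$ contains exactly $d$ costly
indices. Then (\ref{eq:tele}) gives
$\Lambda\leq(n-d-r)\log q\leq d\log q$. If $|S_t|\leq q^r$, we use only
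that $[t]$ contains at most $d$ costly indices. In both cases,
$$
\Lambda\leq d\log q+\sum_{i=1}^n\log^+(u_i/q).
$$
Finally, $\log^+y\leq y$, and $\ex[u_i/q]=\ex[1/(q^2p_i)]\leq1$ because
$\mu_i$ is supported on at most $q^2$ points. So
$\ex\Lambda\leq d\log q+n$, which proves the theorem.

\section{Proof of Theorem \ref{thm:cp}}

In the last section the costs of revealing the points were added, so
each could be averaged separately. For collisions the costs are
multiplied, and only $r$ factors can be averaged at once. The remaining
factors need bounds that hold without averaging.

Write $X\lesssim Y$ if $X\leq2^{O(n)}Y$. For $G\subseteq\efq^n$, let
$\col_{\bk}(G)$ be the number of pairs $(\bx,\bx')\in G^2$ with
$\gk(\bx)=\gk(\bx')$. By Cauchy--Schwarz in each fiber of $\gk$,
\begin{equation}\label{eq:union}
\col_{\bk}(G_1\cup\cdots\cup G_N)\leq N\sum_{j=1}^N\col_{\bk}(G_j),
\end{equation}
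so we may freely split a set into $2^{O(n)}$ pieces.

A {\it weighting} is a positive function $M$ on a set of flags such that
$\sum_P1/M(P,\ell)\leq9$ for every line $\ell$, where the sum is over
the $P$ with $(P,\ell)$ in the domain. As in Kraft's inequality,
$\log M(P,\ell)$ plays the role of the number of bits needed to specify
$P$ given $\ell$.

\begin{lemma}\label{lem:kraft}
Let $G\subseteq S\subseteq\efq^n$, $W\subseteq[n]$ and $\bk\in\efq^n$.
For each $i\in W$, attach a weighting to each $(W\cap[i-1])$-cell of
$S$. Suppose that for all $\bx\in G$ and $i\in W$, the weighting
attached to the cell of $\bx$ is defined at the $i$th flag of
$(\bx,\bk)$, and let $M(\bx)$ be the product of these $|W|$ values. Then
$$
\col_{\bk}(G)\leq9^n\sum_{\bx\in G}M(\bx)m(\bx),
$$
where $m(\bx)$ counts the $\bx'\in G$ in the $W$-cell of $\bx$ with
$\gk(\bx')=\gk(\bx)$.
\end{lemma}

\begin{proof}
Let $\Phi$ be the intersection of $G$ with a fiber of $\gk$. For each
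$i$, the set $\pi_i(\Phi)$ lies on a single line of parameter $k_i$.
If a $W$-cell $E$ meets $\Phi$, then $M$ has a constant value $M(E)$ on
$E\cap\Phi$. Summing over the possible points $\pi_i$, starting with the
largest $i\in W$, we get $\sum_E1/M(E)\leq9^{|W|}$. By Cauchy--Schwarz,
$|\Phi|^2\leq9^n\sum_EM(E)|E\cap\Phi|^2$. Now sum over the fibers.
\end{proof}

We next construct three weightings. Given a distribution $\mu$ on
$\efq^2$, list the points in order of nonincreasing mass, breaking ties
by a fixed rule. The {\it level} $\lambda(P)$ is the least integer
$s\geq0$ such that $P$ is among the first $2^sq$ points. A flag
$(P,\ell)$ is {\it leading} if $P$ is the first point of $\ell$ in the
list. Put
$$
u(P):=\frac{1}{q\mu(P)},\qquad\theta(u):=\min\{u,u^{1/3},q^{1/3}\},
$$
and note that $\theta(u)\leq u^{1/2}$.

A set $I$ of flags is {\it sparse} if there is a function
$\sigma\colon\efq^2\to\mathbb{Z}_{\geq0}$ such that, for every integer
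$s\geq0$, at most $2^sq$ points have $\sigma(P)\leq s$, and the flags
$(P,\ell)\in I$ with $\sigma(P)\geq s$ involve at most $2^{1-s}q^2$
lines. For instance, the flags at a single point form a sparse set.
This notion does not refer to $\mu$. That matters, because a sparse set
obtained from one distribution will be used with another.

\begin{lemma}\label{lem:plane}
Let $\mu$ be a distribution on $\efq^2$, and consider only flags
$(P,\ell)$ with $\mu(P)>0$.
\begin{enumerate}[\rm(a)]
\item The flags can be divided into a sparse set and a set of {\rm
balanced} flags, on which $\min\{q,u(P)\}$ is a weighting.
\item One can choose a {\rm special} line through each point so that
$\mu(P)^{-1/2}$ is a weighting on the flags $(P,\ell)$ that are leading
or for which $\ell$ is not the special line of $P$.
\item For every sparse set $I$, there is a weighting $\Gamma$ on the
non-leading flags of $I$ which, extended by zero, satisfies
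$$
\frac1q\sum_{\ell\ni P}\Gamma(P,\ell)\leq14\,\theta(u(P))
\quad\text{whenever }\mu(P)>0.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
For $v\colon\efq^2\to\mathbb{R}_{\geq0}$, write
$v(\ell):=\sum_{P\in\ell}v(P)$. We have $\sum_\ell v(\ell)=q\|v\|_1$.
As two points share at most one line, we also have
$\sum_\ell v(\ell)^2\leq q\|v\|_2^2+\|v\|_1^2$.
Therefore\footnote{This is the standard estimate behind point--line
incidence bounds over $\efq$; see, e.g., \cite{Vinh}.}
\begin{equation}\label{eq:var}
\sum_\ell\left(v(\ell)-\frac{\|v\|_1}{q}\right)^2\leq q\|v\|_2^2.
\end{equation}

(a) For $s\geq1$, call a line {\it $s$-rich} if it contains more than
$2^{s+1}$ points of level at most $s$. Applying (\ref{eq:var}) to the
indicator of the set of all points of level at most $s$ shows that at
most $2^{-s}q^2$ lines are $s$-rich. Declare $(P,\ell)$ balanced if
$\lambda(P)\geq1$ and $\ell$ is not $\lambda(P)$-rich. The remaining
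flags form a sparse set, with $\sigma=\lambda$.

A given line has at most $2^{s+1}$ balanced flags with a point of level
$s$. If level $s$ is nonempty, then level $s-1$ has at least $2^{s-2}q$
points, each at least as heavy as any point of level $s$. So the points
of these flags have total mass at most $(8/q)\,\mu(\lambda=s-1)$. Summing
over $s$, the points of all balanced flags on the line have mass at
most $8/q$. Since $1/\min\{q,u(P)\}\leq1/q+q\mu(P)$, the required sum is
at most $1+8$.

(b) Let $\mathcal{L}$ be a nonempty set of lines, and let $\nu(P)$ be
the number of its members through $P$. By Cauchy--Schwarz,
\begin{align*}
\sum_{\ell\in\mathcal{L}}\ \sum_{P\in\ell,\ \nu(P)\geq2}\mu(P)^{1/2}
&=\sum_{\nu(P)\geq2}\nu(P)\mu(P)^{1/2}\\
&\leq\Big(2\sum_P\nu(P)(\nu(P)-1)\Big)^{1/2}\leq\sqrt2\,|\mathcal{L}|.
\end{align*}
So some line of $\mathcal{L}$ has inner sum at most $\sqrt2$. Start with
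all the lines, and repeatedly delete such a line. Let the special line
of $P$ be the last line through $P$ to be deleted. If $\ell\ni P$ is not
special for $P$, then $\nu(P)\geq2$ at the moment $\ell$ is chosen.
Hence these points contribute at most $\sqrt2$ to
$\sum_{P\in\ell}\mu(P)^{1/2}$, and the leading flag adds at most $1$.

(c) For a non-leading flag of $I$ with $u(P)\leq1$, put
$$
\Gamma(P,\ell):=\mu(\ell\setminus\{P\})/\mu(P).
$$
Here $\mu(\ell\setminus\{P\})\geq\mu(\ell)/2$, so these flags contribute
at most $2$ to $\sum_P1/\Gamma(P,\ell)$. Also,
$q^{-1}\sum_\ell\Gamma(P,\ell)\leq u(P)=\theta(u(P))$.

Now let $u(P)>1$. Take $\sigma$ from the definition of sparseness, and
put $s(P):=\min\{\sigma(P),\lambda(P)\}$. The $j$th point in the list
has mass at most $1/j$, and $j\leq q^2$. It follows that
\begin{equation}\label{eq:level}
2^{s(P)}\leq2^{\lambda(P)}\leq2\min\{u(P),q\}.
\end{equation}
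Let $I^{(s)}$ be the set of non-leading flags of $I$ with $u(P)>1$ and
$s(P)=s$. It involves at most $2^{s+1}q$ points and at most
$2^{1-s}q^2$ lines. Let $T$ be its $0$--$1$ matrix, with rows indexed by
these lines and columns by these points. For $v\geq0$, (\ref{eq:var})
gives
$$
\|Tv\|_2^2\leq2q\|v\|_2^2+2\cdot2^{1-s}q^2\cdot\frac{\|v\|_1^2}{q^2}
\leq10q\|v\|_2^2.
$$
As $T$ is nonnegative, $\|T^\top T\|\leq10q$. We now use the usual
converse of Schur's test. The series
$w:=\sum_{j\geq0}(11q)^{-j}(T^\top T)^j\bs{1}$ converges to a positive
vector with $T^\top Tw\leq11qw$ entrywise. On $I^{(s)}$, put
$$
\Gamma(P,\ell):=2^{s/3}\,(Tw)(\ell)/w(P).
$$
Then $q^{-1}\sum_\ell\Gamma(P,\ell)\leq11\cdot2^{s/3}
\leq14\,\theta(u(P))$, by (\ref{eq:level}). The flags of $I^{(s)}$
contribute at most $2^{-s/3}$ to $\sum_P1/\Gamma(P,\ell)$. Since
$2+\sum_{s\geq0}2^{-s/3}<9$, the function $\Gamma$ is a weighting.
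\end{proof}

Parts (b) and (c) control the collisions when every flag is confined to
a sparse set.

\begin{lemma}\label{lem:sparse}
Let $S\subseteq\efq^n$ be nonempty and let $I_1,\ldots,I_n$ be sparse.
There is a map $\kappa\colon S\to\efq^n$ with the following property.
Let $G_{\bk}$ be the set of $\bx\in S$ such that the $i$th flag of
$(\bx,\bk)$ lies in $I_i$ for all $i$, and $\bk$ agrees with
$\kappa(\bx)$ in fewer than $r$ coordinates. Then for every $r$-wise
independent $\bK$,
$$
\ex\col_{\bK}(G_{\bK})\lesssim|S|\left(q+\sqrt{|S|/q^r}\right).
$$
\end{lemma}

\begin{proof}
Use the notation $S_j,\mu_i,p_i,u_i$ of Section \ref{sec:shannon}, and
apply Lemma \ref{lem:plane} to each $\mu_i$. Let $\kappa_i(\bx)$ be the
parameter of the special line of $\pi_i(\bx)$. Let $\Gamma_i(\bx,k_i)$
be the value at the $i$th flag of the weighting from part (c) for
$I=I_i$, extended by zero. For fixed $\bx$ and $|R|\leq r$,
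\begin{equation}\label{eq:avg}
\ex\prod_{i\in R}\Gamma_i(\bx,K_i)\leq14^n\prod_{i\in R}\theta(u_i).
\end{equation}
For $\bx\in G_{\bk}$, let $J$ be the set of $i$ for which the $i$th flag
is not leading with respect to $\mu_i$. We split $G_{\bk}$ into
$2^{O(n)}$ pieces. By (\ref{eq:union}), it suffices to bound each piece.

\smallskip
{\it Vectors with $|J|\geq r$.} Choose $R\subseteq J$ of size $r$ that
contains every $i\in J$ with $k_i=\kappa_i(\bx)$. This is possible
because there are fewer than $r$ such indices. Form one piece for each
$R$. Apply Lemma \ref{lem:kraft} to it with $W=[n]$, using the weighting
of part (c) for $i\in R$ and that of part (b) for $i\notin R$. Here
$m(\bx)=1$. Extending the sum to all of $S$ and using (\ref{eq:avg}), we
see that the expected number of collisions in the piece is
$$
\lesssim\sum_{\bx\in S}\ \prod_{i\in R}u_i^{1/2}\prod_{i\notin R}p_i^{-1/2}
=\sum_{\bx\in S}q^{-r/2}\prod_{i=1}^np_i^{-1/2}=|S|\sqrt{|S|/q^r}.
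$$

\smallskip
{\it Vectors with $|J|<r$.} Let $t\geq0$ be the least integer with
$|S_t|\leq q^{r-|J\cap[t]|}$; it exists since $|S_n|=1$. Put
$R:=J\cap[t]$, and form one piece for each pair $(t,R)$. Every $\bx$ in
this piece satisfies
\begin{equation}\label{eq:stop}
|S_t|\leq q^{r-|R|},\qquad\text{and}\qquad
|S_{t-1}|>q^{r-|R\setminus\{t\}|}\ \text{ if }t\geq1.
\end{equation}
For fixed $(t,R)$, these conditions do not involve $\bk$. Apply Lemma
\ref{lem:kraft} with $W=[t]$, using the weighting of part (c) for
$i\in R$ and the constant $1$ on leading flags for $i\in[t]\setminus R$.
Extend the sum to all $\bx\in S$ satisfying (\ref{eq:stop}), and replace
$m(\bx)$ by the number of all elements of $S_t$ that collide with $\bx$.

Given $(K_i)_{i\in R}$, the vector $(K_i)_{i>t}$ is $(r-|R|)$-wise
independent. By Lemma \ref{lem:pairs} and (\ref{eq:stop}), the
conditional expectation of this number is at most $2^n$. So by
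(\ref{eq:avg}), the expected contribution of $\bx$ is
$\lesssim\prod_{i\in R}\theta(u_i)$. If $t=0$, this product is $1$. If
$t\geq1$, then (\ref{eq:tele}) and (\ref{eq:stop}) give
$\prod_{i\in R\setminus\{t\}}u_i\leq|S|/q^r$, and therefore
$$
\prod_{i\in R}\theta(u_i)\leq q^{1/3}\left(|S|/q^r\right)^{1/3}
\leq q+\sqrt{|S|/q^r}.
$$
Summing over $\bx$ completes the proof.
\end{proof}

We can now prove the theorem. From here on, cells are cells of
$\efq^n$. Given $(\bx,\bk)$, construct a set $W(\bx,\bk)$ as follows.
Start with $W=\emptyset$, and go through $i=1,\ldots,n$. Add $i$ to $W$
if $|W|<d$ and the $i$th flag is balanced with respect to the
distribution of $\pi_i$ on the current $W$-cell of $\bx$.

Let $W\subseteq[n]$ have $|W|<d$, and let $S$ be a $W$-cell. For
$i\notin W$, let $I_i$ be the sparse set of Lemma \ref{lem:plane}(a) for
the distribution of $\pi_i$ on the $(W\cap[i-1])$-cell containing $S$.
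For $i\in W$, let $I_i$ be the set of flags at the single point
$\pi_i(S)$. By construction,
\begin{equation}\label{eq:confined}
\bx\in S,\ W(\bx,\bk)=W\ \Longrightarrow\
\text{the $i$th flag lies in $I_i$ for all $i$.}
\end{equation}
Applying Lemma \ref{lem:sparse} to every $W$-cell, we obtain a map
$\kappa^W\colon\efq^n\to\efq^n$. Define $B_{\bk}$ as the set of $\bx$
such that, for some $W$ with $|W|<d$, the vectors $\bk$ and
$\kappa^W(\bx)$ agree in at least $r$ coordinates. Then
$\Pr(\bx\in B_{\bK})\leq2^n\binom nrq^{-r}$, which gives (\ref{eq:bad}).

For $|W|\leq d$, put
$D^W_{\bk}:=\{\bx\notin B_{\bk}:W(\bx,\bk)=W\}$. These sets cover the
complement of $B_{\bk}$. Since $q^{n+d}/q^{2n}=q^{-h}$, inequality
(\ref{eq:good}) will follow from (\ref{eq:union}) once we show that
\begin{equation}\label{eq:goal}
\ex\col_{\bK}(D^W_{\bK})\lesssim q^{n+d}.
\end{equation}
Apply Lemma \ref{lem:kraft} with the weightings of Lemma
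\ref{lem:plane}(a). Their values depend on the point of a flag and not on
its line, so
$$
\col_{\bk}(D^W_{\bk})\leq9^n\sum_SM(S)\col_{\bk}(D^W_{\bk}\cap S),
$$
where $S$ runs over the $W$-cells and $M(S)$ does not depend on $\bk$.
The number $M(S)$ is a product of $|W|$ factors $\min\{q,u(P)\}$, and
the corresponding masses $\mu(P)$ multiply to $|S|/q^n$. Hence
\begin{equation}\label{eq:M}
M(S)\leq\min\left\{q^{|W|},\frac{q^{n-|W|}}{|S|}\right\}
\leq\sqrt{q^n/|S|}.
\end{equation}
If $|W|=d$, then Lemma \ref{lem:pairs} and (\ref{eq:M}) give
$$
M(S)\,\ex\col_{\bK}(S)\leq2^n|S|\max\{q^d,q^{n-d-r}\}=2^n|S|q^d.
$$
If $|W|<d$, then (\ref{eq:confined}), Lemma \ref{lem:sparse} and
(\ref{eq:M}) give
$$
M(S)\,\ex\col_{\bK}(D^W_{\bK}\cap S)
\lesssim|S|\big(q^{|W|+1}+q^{(n-r)/2}\big)\leq2|S|q^d.
$$
In either case, summing over $S$ yields (\ref{eq:goal}).

\section{Proof of Proposition \ref{prop:tight}}

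Choose a smooth, projective, geometrically irreducible curve over
$\efq$ that has distinct rational points $Q_0,\ldots,Q_n$ and whose genus
$\gamma$ satisfies $\gamma\log q=O(n)$. If $q\geq n$, the projective
line will do. If $q<n$, we use the following theorem of Elkies et al.\
\cite{EHK}: there is an absolute constant $c>0$ such that, for all $q$ and
$\gamma$, some curve of genus $\gamma$ over $\efq$ has at least
$c\gamma\log q$ rational points. We take
$\gamma=\lceil(n+1)/(c\log q)\rceil$.

For $j\geq0$, let $L_j$ be the Riemann--Roch space of the divisor
$(j+2\gamma-1)Q_0$.\footnote{On the projective line with $Q_0=\infty$,
this is the space of polynomials of degree less than $j$.} By the
Riemann--Roch theorem, $\dim L_j=j+\gamma$, and evaluation at any $j$ of
the points $Q_1,\ldots,Q_n$ has a kernel of dimension $\gamma$. So this
evaluation maps $L_j$ onto $\efq^j$. Also, since $r+d-1\leq h$, we have
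$L_r\cdot L_d\subseteq L_{h+2\gamma}$.

Let $\varphi$ be uniform on $L_r$. With the convention $0^{-1}:=0$, put
$$
K_i:=\begin{cases}\varphi(Q_i)&\text{if }i\leq d,\\
\varphi(Q_i)^{-1}&\text{if }i>d.\end{cases}
$$
Any $r$ of the values $\varphi(Q_i)$ are jointly uniform, and inversion
permutes $\efq$. Hence $\bK$ is $r$-wise independent.

For (a), choose $a_{\bx}\in L_d$ and $b_{\bx}\in L_h$, depending
linearly on $\bx$, with $a_{\bx}(Q_i)=x_i$ for $i\leq d$ and
$b_{\bx}(Q_i)=x_i$ for $i>d$. Define
$$
f_i(\bx):=\begin{cases}b_{\bx}(Q_i)&\text{if }i\leq d,\\
a_{\bx}(Q_i)&\text{if }i>d.\end{cases}
$$
Fix $\varphi$, and let
$\psi:=b_{\bx}+\varphi a_{\bx}\in L_{h+2\gamma}$. The $i$th coordinate
of $\gK(\bx)$ is $\psi(Q_i)$ if $i\leq d$, and it is
$\psi(Q_i)/\varphi(Q_i)$ if $i>d$ and $\varphi(Q_i)\neq0$. Thus $\gK$
takes at most $q^{h+3\gamma+z}$ values, where $z$ is the number of $i>d$
with $\varphi(Q_i)=0$. As $\ex z=h/q$,
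$$
\avH\leq\left(h+3\gamma+\frac hq\right)\log q=h\log q+O(n).
$$

For (b), suppose first that $r+\gamma\leq n$. Divide $\efq^n$ into
$q^{r+\gamma}$ equal parts, one for each $\varphi\in L_r$. On the part
belonging to $\varphi$, put $f(\bx):=-(k_1x_1,\ldots,k_nx_n)$, where
$\bk$ is the value of $\bK$ at $\varphi$. Then for every possible $\bk$,
the variable $\gk(\bA)$ takes some value with probability at least
$q^{-r-\gamma}$. If $r+\gamma>n$, the same is true for any $f$. Hence
$\avH_2\leq2(r+\gamma)\log q$.

For (c), note that $\varphi=0$ has probability $q^{-r-\gamma}$, and in
that event $\gK$ is constant when $f=0$. So $\avcp\geq q^{-r-\gamma}$,
and the proposition is proved.

\begin{remark}
The orders between $1$ and $2$ are settled as well. For $1<\alpha\leq2$,
put $\beta:=\alpha/(\alpha-1)$, so that the R\'enyi entropy of order
$\alpha$ of a distribution $p$ is $-\beta\log\|p\|_\alpha$. A
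nonnegative vector $v$ of mass at most $1$ satisfies
$\|v\|_\alpha\leq\|v\|_2^{2/\beta}$. So by Theorem \ref{thm:cp}, the
average $\alpha$-norm of the distribution of $\gk(\bA)$ is at most
$4^nq^{-r}+(C^nq^{-h})^{1/\beta}$. Together with the examples in (a) and
(b), this shows that the least average entropy of order $\alpha$ is
$\min\{\beta r,h\}\log q+O(\beta n)$.
\end{remark}

\end{document}
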